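\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Tight Welfare Guarantees under Bounded Necessary Envy\\ for Reviewer Assignment with Equal Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reviewer assignment in which each paper needs a prescribed number of distinct reviewers and each reviewer gets $k$ papers. We ask how much welfare can be guaranteed when envy is bounded. For every target assignment and every $r\in\{1,\dots,k\}$, we prove that there is an assignment that is necessarily envy-free up to $r$ items and in which each reviewer's $r$ best papers are at least as good as in the target. With nonnegative additive utilities, every reviewer thus keeps a fraction $r/k$ of her utility. No larger fraction of the utilitarian optimum can be guaranteed for all numbers of reviewers. When rankings are strict and all papers need the same number of reviews, we also determine what necessary envy-freeness up to one item can guarantee at every rank. This bound is tight for many reviewers and large loads, and it yields $0.66$ of the maximum Borda welfare. Both guarantees follow from one theorem that covers picking sequences as well as endowments. Its proof uses a fixed point and does not give a polynomial-time algorithm.
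\end{abstract}

\section{Introduction}
A program chair who assigns papers to reviewers wants high welfare and little envy. An assignment of maximum utilitarian welfare is easy to compute, but it may give all the attractive papers to a few reviewers. The chair would like to know what it costs to correct this.

\citet{AHMS19} introduced the Constrained Round Robin algorithm for this purpose. It meets a welfare target and follows round robin as far as the target permits. They also introduced \emph{necessary envy-freeness up to one item} (NEF1), which requires EF1 for all utilities consistent with the agents' rankings. Two gaps remain. (1) Their analysis does not say how far the target must be lowered to bring envy down to a given level. (2) When a paper needs several reviewers, round robin itself can violate EF1 \citep{PZ22}, so even dropping the target does not suffice.

We therefore address the following question: \emph{``what is the highest level of welfare that can always be combined with a given bound on envy?''}

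\paragraph{Our Contribution.}
There are $n$ agents and $m$ items. Each item goes to a prescribed number of distinct agents, and each agent receives $k$ items. We write NEF$r$ for necessary envy-freeness up to $r$ items.

Our first result holds for arbitrary weak rankings (Theorem~\ref{thm:any}). Given any allocation $q$ and any $r\in\{1,\dots,k\}$, there is an NEF$r$ allocation in which the $r$ best items of every agent are, one by one, at least as good as in $q$. For nonnegative utilities, this single allocation keeps a fraction $r/k$ of the utilitarian, egalitarian and Nash welfare of $q$. For utilitarian welfare and unbounded $n$, the fraction is optimal for all $r$ and $k$. It remains optimal if envy is measured only by the true utilities.

Our second result is about ranks (Theorem~\ref{thm:ranks}). It assumes strict rankings and the same number of copies of each item. Suppose some allocation places a fraction $z+\beta$ of the assigned copies among the top $zm$ choices of their holders, where $\beta\ge0$. Then an NEF1 allocation achieves at least
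\[
z+\beta^2/2 .
\]
One lottery over NEF1 allocations meets this bound in expectation at all ranks together. The bound is tight for all rational $z>0$ and $\beta$ when $n$ and $k$ are large. For common scoring rules, it determines the worst-case welfare cost of NEF1 in terms of the ratio of the average score to the top score. For Borda scores it gives $0.66$ of the optimum, compared with the factor $1/2$ stated by \citet{AHMS19}.

Both results come from a rule that we call \emph{Budgeted Picking} (Theorem~\ref{thm:main}). The designer specifies how the copies of any set of items should be counted out among the agents if that set turns out to be the scarcest. A fixed point then determines which items are scarce. For strict rankings, every outcome is also ordinally efficient. This cannot be strengthened to fractional Pareto optimality, which together with EF1 may leave only an $O(1/n)$ fraction of the optimum even for $k=2$.

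\section{Related Work}
For unconstrained goods, EF1 is compatible with Pareto optimality \citep{CKM19} and with fractional Pareto optimality \citep{BKV18}. \citet{BLMS21} and \citet{BBS20} bounded the welfare cost of EF1 in that model. The latter begin with a matching and complete it fairly. With one copy per item, the same idea gives Theorem~\ref{thm:any}: reserve the best items, let the agents improve them, and continue by round robin. Example~\ref{ex:rr} shows why this breaks down with copies.

\citet{BB18} obtain EF1 under category constraints, which can express copies or loads, though not both together. \citet{CES25} obtain $1/2$-EF1 and Pareto optimality under a wide range of constraints, and \citet{KM26} study EF1 and fractional Pareto optimality for balanced allocations. \citet{PZ22} modify round robin so that it is EF1 with copies, but their output may be incomplete. They conjectured that a complete EF1 assignment can fail to exist. Theorem~\ref{thm:any} rules this out whenever some complete assignment exists.

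Our construction builds on several ideas from random assignment. Ordering items by the time at which they run out underlies the probabilistic serial rule \citep{BM01}, whose direct extension to constrained agents can create envy \citep{KSY22}. Postponing items that will remain available is a feature of the proxy draft of \citet{BC12}. Ordinal exchange with fractional endowments was studied by \citet{AS11} and by \citet{YZ20}, who bound ex ante envy by differences in endowments. We round along each agent's ranking, following \citet{BCKM13}. \citet{AFSV24} use such rounding to obtain EF1 lotteries for single copies.

For one item per agent, \citet{BCK11} showed that probabilistic serial achieves about $0.66$ of the optimal Borda welfare. Our counting argument for ranks is in the same spirit and leads to the same constant. The new parts are the treatment of copies and loads, the fairness of every outcome, and a limit at each rank that holds against all NEF1 allocations.

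\section{Setting}
\subsection{Agents and Utilities}
Let $N=\{1,\dots,n\}$ be the agents and let $O$ be a set of $m$ items. Item $o$ has $c_o\in\{1,\dots,n\}$ copies, and $\sum_o c_o=nk$. An \emph{allocation} $p$ gives each agent $i$ a set $p(i)\subseteq O$ of size $k$, so that each item $o$ lies in exactly $c_o$ of these sets. A \emph{fractional allocation} consists of vectors $x_i\in[0,1]^O$ with $x_i(O)=k$ and $\sum_i x_i(o)=c_o$. For a vector $x$ and a set $S$ we write $x(S)=\sum_{o\in S}x(o)$. We also write $t_+=\max(t,0)$.

Agent $i$ has a weak ranking $\succsim_i$ of the items. A \emph{top set} of $i$ is a set $T$ such that $o\succsim_i o'$ and $o'\in T$ imply $o\in T$. Utilities are additive and \emph{consistent} with the rankings: $o\succsim_i o'$ implies $u_i(o)\ge u_i(o')$. A nonnegative consistent utility is a nonnegative combination of indicators of top sets.

Under a \emph{common scoring rule}, rankings are strict and every agent has utility $s_\ell$ for her $\ell$-th choice, where $s_1\ge\dots\ge s_m\ge0$ and $s_1>0$. Borda scores are $s_\ell=m-\ell+1$.

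\subsection{Fairness}
For nonnegative utilities, $p$ is \emph{envy-free up to $r$ items} (EF$r$) if for all $i,j$ there is a set $S$ of at most $r$ items with $u_i(p(i))\ge u_i(p(j)\setminus S)$.

The \emph{necessary envy} of $i$ towards $j$ is
\[
e_{ij}(p)=\max\bigl\{|p(j)\cap T|-|p(i)\cap T| : T\text{ is a top set of }i\bigr\}.
\]
An allocation is \emph{NEF$r$} if $e_{ij}(p)\le r$ for all $i,j$. This is equivalent to EF$r$ for all nonnegative consistent utilities. In one direction, let $S$ be the $r$ items of $p(j)$ that $i$ likes best. In the other, take the indicator of $T$ as the utility. Since loads are equal, NEF$r$ also covers nonpositive utilities, where envy vanishes once the envious agent drops her $r$ worst items.

\subsection{Welfare}
The \emph{utilitarian welfare} of $p$ is $\sum_i u_i(p(i))$, and $\mathrm{OPT}$ is its maximum over all allocations. Egalitarian and Nash welfare are the minimum and the geometric mean of the utilities. An allocation is \emph{fractionally Pareto optimal} (fPO) if no fractional allocation Pareto dominates it.

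The next two notions are for strict rankings. Let $T_{i,\ell}$ be the set of the first $\ell$ choices of $i$. The \emph{top-$\ell$ share} of $p$ is
\[
\sigma_\ell(p)=\frac1{nk}\sum_{i\in N}|p(i)\cap T_{i,\ell}|,
\]
and $\sigma^*_\ell$ is its maximum over all allocations. A rank-maximal allocation maximizes $(\sigma_1,\sigma_2,\dots)$ lexicographically. An allocation $p$ is \emph{ordinally efficient} if no allocation $p'\ne p$ satisfies $|p'(i)\cap T_{i,\ell}|\ge|p(i)\cap T_{i,\ell}|$ for all $i$ and $\ell$.

\section{Combining Welfare and Fairness}
We first show why two familiar approaches do not answer our question. We then prove the limits that Budgeted Picking will attain. The first approach is round robin, in which each agent in turn takes her best available item that she does not yet hold.

\begin{example}\label{ex:rr}
There are two agents and $k=3$. Item $o_5$ has two copies and the other items have one. The rankings are
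\[
1:\ o_1\succ o_2\succ o_5\succ o_3\succ o_4,\qquad
2:\ o_5\succ o_1\succ o_2\succ o_3\succ o_4 .
\]
Round robin starting with Agent 1 gives $\{o_1,o_2,o_5\}$ to Agent 1 and $\{o_5,o_3,o_4\}$ to Agent 2. Agent 2 holds one of her top three items, while Agent 1 holds all three. The cause is that Agent 2 spent an early turn on an item that Agent 1 obtained with a late one.
\end{example}

The second approach is to look for a fair market equilibrium, which is fPO. The following construction is modeled on the two-agent impossibility of \citet{AFSV24}.

\begin{proposition}\label{prop:fpo}
For every even $n$ there is an instance with $k=2$, single copies and a common scoring rule, in which $\mathrm{OPT}\ge n/2$ and every allocation that is both EF1 and fPO has utilitarian welfare at most $3$.
\end{proposition}
\begin{proof}
Use the scores $(1,\eta,\eta^3,0,\dots,0)$ with $\eta=1/(2n)$. For $j=1,\dots,n/2$ there are agents $H_j,L_j$ and items $a_j,b_j$. There are also an item $g$ and $n-1$ further items. The ranking of $H_j$ begins $a_j,b_j,g$, and that of $L_j$ begins $g,a_j,b_j$. Giving each $a_j$ to $H_j$ shows that $\mathrm{OPT}\ge n/2$.

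Take an EF1 and fPO allocation, and an index $j$ such that neither $H_j$ nor $L_j$ holds $g$. Suppose that $H_j$ holds $a_j$. If she also holds $b_j$, then $L_j$ has utility zero and EF1 fails. If a third agent holds $b_j$, then exchanging it for an item of $L_j$ is a Pareto improvement. If $L_j$ holds $b_j$, let her exchange it for a fraction $t$ of $a_j$ and a fraction $1-t$ of the other item of $H_j$. For $\eta^2<t<\eta$, both agents gain.

So $H_j$ does not hold $a_j$. Hence at most two agents receive their first choice, and the welfare is at most $2+2n\eta=3$.
\end{proof}

The next two limits apply to every method.

\begin{proposition}\label{prop:limit}
Fix integers $c\ge1$ and $1\le r\le k$, and let $\varepsilon>0$. There is an instance with $c$ copies of each item and a common scoring rule, in which every EF$r$ allocation has utilitarian welfare at most $(r/k+\varepsilon)\mathrm{OPT}$.
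\end{proposition}
\begin{proof}
Choose an integer $h$, and a multiple $n$ of $c$ with $n-h>(h+1)ck$. Divide the items into $n/c$ blocks $B_0,B_1,\dots$ of size $k$. The first $k$ scores are $1$, the next $hk$ are $1/(nk)$, and the rest are $0$. Agent $i\le h$ ranks $B_i$ first. Every other agent ranks $B_0$ first, followed by $B_1,\dots,B_h$. Giving each block to $c$ agents, with $i\le h$ receiving $B_i$, shows that $\mathrm{OPT}\ge hk$.

The set $T=B_0\cup\dots\cup B_h$ has only $(h+1)ck$ copies. Thus some agent $i>h$ receives none of them and has utility zero. She values every item of $T$ positively, so EF$r$ allows no agent more than $r$ items of $T$. The welfare is then at most $hr+ck+1$. The claim follows for large $h$.
\end{proof}

\begin{proposition}\label{prop:ranklimit}
Fix rationals $z>0$ and $\beta\ge0$ with $z+\beta\le1$, integers $c,r\ge1$, and $\varepsilon>0$. There is an instance with strict rankings and $c$ copies of each item, in which $\ell=zm$ is an integer, $\sigma^*_\ell\ge z+\beta$, and every NEF$r$ allocation $p$ has $\sigma_\ell(p)\le z+\beta^2/2+\varepsilon$.
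\end{proposition}
\begin{proof}
Choose $Q$ so that $h=zQ$ and $g=\beta Q$ are integers. Each cell $(t,j)$ of a $Q\times Q$ grid contains $c$ agents and a block $B_{t,j}$ of $k$ items. Let $P_t$ be the set of items in rows $1,\dots,t$. Then $\ell=|P_h|$, and in any allocation the agents hold $kt/Q$ items of $P_t$ on average.

Call the agents in rows $h+1,\dots,h+g$ \emph{special}. A special agent in cell $(t,j)$ ranks $P_{h-1}$ first, then the blocks $B_{h+1,j},\dots,B_{t,j}$ in this order, and then the remaining items row by row. Write $R_{t,j}=B_{h+1,j}\cup\dots\cup B_{t,j}$. This set is no larger than a row, so her first $\ell$ choices include $R_{t,j}$ and lie within $P_h\cup R_{t,j}$. All other agents rank the items row by row. Giving every agent the block in her cell shows that $\sigma^*_\ell\ge z+\beta$.

Now let $p$ be NEF$r$ and fix a special row $t$. Let $G_{t,j}$ be the largest number of items of $R_{t,j}$ held by an agent in cell $(t,j)$. Since $P_{h-1}$ is a top set of that agent, she holds at least $k(h-1)/Q-r$ of its items.

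Every agent in column $j$ has a top set that contains $P_{h-1}\cup R_{t,j}$ and is contained in $P_t$. For a special agent in a row after $t$, the set $P_{h-1}\cup R_{t,j}$ is itself a top set. For all the others, $P_t$ is one. Hence every agent in column $j$ holds at least $G_{t,j}+k(h-1)/Q-2r$ items of $P_t$. Averaging over all agents gives
\[
\frac1Q\sum_{j=1}^Q G_{t,j}\le \frac{k(t-h+1)}Q+2r .
\]
The items of $P_h$ contribute at most $z$ to $\sigma_\ell(p)$. Therefore
\[
\sigma_\ell(p)\le z+\frac1Q\sum_{t=h+1}^{h+g}\Bigl(\frac{t-h+1}Q+\frac{2r}k\Bigr)
\le z+\frac{\beta^2}2+\frac3{2Q}+\frac{2r}k .
\]
The claim follows for large $Q$ and $k$.
\end{proof}

\section{The Budgeted Picking Rule}
Example~\ref{ex:rr} suggests that agents should save their early turns for scarce items. Budgeted Picking arranges the items from scarce to plentiful and limits how many items each agent may take from each prefix of this order. Within these limits, every agent takes her best fractional bundle.

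The limits are the parameter of the rule. For $w\in[0,1]^O$ write $c\cdot w=\sum_o c_ow(o)$, and identify a set of items with its indicator vector. A \emph{budget system} consists of continuous, coordinatewise nondecreasing functions $b_i:[0,1]^O\to\mathbb R_{\ge0}$, one for each agent, such that
\begin{align}
\sum_{i\in N} b_i(w)&=c\cdot w &&\text{for all }w\in[0,1]^O,\tag{B1}\\
b_i(S)&\ge k-|O\setminus S| &&\text{for all }i\in N,\ S\subseteq O.\tag{B2}
\end{align}
Condition (B1) says that the budgets divide up the supply. Condition (B2) lets each agent fill her load. Together they give $b_i(\emptyset)=0$ and $b_i(O)=k$.

We begin with one agent who has a strict ranking $o_1\succ\dots\succ o_m$. Put $T_\ell=\{o_1,\dots,o_\ell\}$. Suppose each item $o$ has a \emph{deadline} $d(o)\ge0$, and she may take at most $t$ units from $D(t)=\{o:d(o)\le t\}$. She can then take at most
\[
f(T)=\min_{t\ge0}\bigl(t+|T\setminus D(t)|\bigr)
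=\min_{S\subseteq T}\Bigl(\max_{o\in S}d(o)+|T\setminus S|\Bigr)
\]
units from a set $T$, where the maximum over the empty set is $0$. Her \emph{demand} is the vector $x$ with $x(o_\ell)=f(T_\ell)-f(T_{\ell-1})$. The first formula for $f$ shows that $x\in[0,1]^O$. The second shows that $x$ is continuous in $d$.

Part (c) of the next lemma is the main point. Rounding the demand along the agent's \emph{ranking} also respects her \emph{deadlines}, although the two orders may be unrelated.

\begin{lemma}\label{lem:demand}
The demand has the following properties.
\begin{enumerate}
\item[(a)] $x(D(t))\le t$ for all $t\ge0$.
\item[(b)] If $x(o)>0$, $o'\succ o$ and $d(o')\ge d(o)$, then $x(o')=1$.
\item[(c)] Suppose a set $A$ contains every item with $x(o)=1$, contains no item with $x(o)=0$, and satisfies $|A\cap T_\ell|\le\lceil x(T_\ell)\rceil$ for all $\ell$. Then $|A\cap D(t)|\le\lceil t\rceil$ for all $t\ge0$.
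\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{For parts (a) and (b)}, we show by induction on $\ell$ that $x(T_\ell\cap D(t))\le t$ for all $t$, and that (b) holds for $o=o_\ell$. There is nothing to prove if $\ell=0$ or $x(o_\ell)=0$.

Otherwise, let $s$ attain the minimum in the first formula for $f(T_{\ell-1})$. Then $s<d(o_\ell)$, or else the same $s$ would give $f(T_\ell)\le f(T_{\ell-1})$. We have
\[
x(T_{\ell-1})=s+|T_{\ell-1}\setminus D(s)|
\quad\text{and}\quad x(T_{\ell-1}\cap D(s))\le s .
\]
So $x$ equals $1$ throughout $T_{\ell-1}\setminus D(s)$, which proves (b). For $t<d(o_\ell)$, the set $T_\ell\cap D(t)$ is the same as at the previous step. For $t\ge d(o_\ell)$, part (b) gives $x(T_\ell\cap D(t))=f(T_\ell)-|T_\ell\setminus D(t)|\le t$.

\textbf{For part (c)}, assume that $A\cap D(t)$ is nonempty and let $o_\ell$ be its least preferred item. Then $x(o_\ell)>0$, so (b) gives $T_\ell\setminus D(t)\subseteq A$. Consequently
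\[
|A\cap D(t)|=|A\cap T_\ell|-|T_\ell\setminus D(t)|
\le\lceil f(T_\ell)\rceil-|T_\ell\setminus D(t)|\le\lceil t\rceil.\qedhere
\]
\end{proof}

We now set the deadlines of all agents. Break ties in their rankings arbitrarily, which preserves all top sets. Give each item a \emph{level} $\pi_o\in[0,m]$, where a low level means that the item is scarce. For each item $o$, define $w^o\in[0,1]^O$ and the deadline of agent $i$ by
\begin{equation}\label{eq:deadline}
w^o(o')=\min\bigl(1,(1+\pi_o-\pi_{o'})_+\bigr),\qquad d_i(o)=b_i(w^o).
\end{equation}
Thus $w^o$ equals $1$ on items of level at most $\pi_o$, and $0$ on items of level at least $\pi_o+1$. Let $D_i(t)$ and $x_i$ be the resulting deadline sets and demand of agent $i$. The demands are continuous in $\pi$.

Order the items by increasing level, breaking ties arbitrarily. From now on, a \emph{prefix} is a prefix of this order. Every $d_i$ is nondecreasing along the order, so each set $P=D_i(t)$ is a prefix. Moreover $t\ge b_i(P)$. This is clear if $P$ is empty, and otherwise the last item $o$ of $P$ gives $t\ge b_i(w^o)\ge b_i(P)$. Hence, for every top set $T$ of $i$, there are $t\ge0$ and a prefix $P=D_i(t)$ with
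\begin{equation}\label{eq:prefix}
x_i(T)=t+|T\setminus P|\ \ge\ b_i(P)+|T\setminus P| .
\end{equation}

\begin{lemma}\label{lem:clear}
There are levels $\pi$ at which the demands form a fractional allocation.
\end{lemma}
\begin{proof}
For all $\pi$, inequality \eqref{eq:prefix} and (B2) give $x_i(O)\ge k$. All deadlines are at most $b_i(O)=k$, so Lemma~\ref{lem:demand}(a) gives $x_i(O)=k$. Total demand therefore equals total supply.

Consider the map that replaces each $\pi_o$ by the point of $[0,m]$ nearest to $\pi_o+c_o-\sum_i x_i(o)$. By Brouwer's theorem it has a fixed point. There, every over-demanded item has level $0$ and every under-demanded item has level $m$.

If there is an item of one kind, there is also an item of the other. In that case two consecutive items in the order have levels more than $1$ apart. Let $P$ be the prefix before this gap and let $o$ be its last item. Then $w^o$ is the indicator of $P$, so $P\subseteq D_i(b_i(P))$ for all $i$. By Lemma~\ref{lem:demand}(a) and (B1),
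\[
\sum_i x_i(P)\le\sum_i b_i(P)=\sum_{o'\in P}c_{o'} .
\]
But $P$ contains an over-demanded item and no under-demanded item, a contradiction.
\end{proof}

For rounding we use the following result. A family of sets is \emph{laminar} if any two of its members are nested or disjoint.

\begin{lemma}[\citealp{BCKM13}, Theorem 1]\label{lem:round}
Let $\mathcal H$ be the union of two laminar families on a finite set $E$, and suppose it contains all singletons. Every $x\in\mathbb R^E$ is the mean of a lottery over integer vectors $X$ that satisfy $\lfloor x(S)\rfloor\le X(S)\le\lceil x(S)\rceil$ for all $S\in\mathcal H$.
\end{lemma}

We apply it with $E=N\times O$. The first family consists of the singletons and the sets $\{i\}\times T_{i,\ell}$, taken after tie-breaking. The second consists of the sets $N\times\{o\}$. Since $k$ and the $c_o$ are integers, every outcome is an allocation.

\begin{center}
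\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Budgeted Picking}\\[3pt]
\textbf{Input:} An instance and a budget system $b$.\\
\textbf{Output:} A lottery over allocations.
\begin{enumerate}
\item Break ties in the agents' rankings.
\item Choose levels at which the demands for the deadlines \eqref{eq:deadline} form a fractional allocation $x$ (Lemma~\ref{lem:clear}).
\item Round $x$ along the agents' rankings (Lemma~\ref{lem:round}).
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
For every budget system, the lottery of Budgeted Picking has the following properties, where $x$ is its mean and $p$ is any of its outcomes.
\begin{enumerate}
\item[(a)] For every agent $i$ and top set $T$ of $i$, there is a prefix $P$ with $x_i(T)\ge b_i(P)+|T\setminus P|$. Also $|p(i)\cap T|\ge\lfloor x_i(T)\rfloor$.
\item[(b)] For all $i,j$ we have $e_{ij}(p)\le\max_w\bigl(\lceil b_j(w)\rceil-\lfloor b_i(w)\rfloor\bigr)$.
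\item[(c)] If rankings are strict, then $p$ is ordinally efficient.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part (a)} is \eqref{eq:prefix} together with Lemma~\ref{lem:round}.

\textbf{For part (b)}, the bound is nonnegative, as $w=0$ shows. Let $T$ be a top set of $i$, and take $t$ and $P$ from \eqref{eq:prefix}. If $P$ is empty, then $i$ holds all of $T$ and we are done. Otherwise let $o$ be the last item of $P$ and put $w=w^o$. Since $t\ge d_i(o)=b_i(w)$,
\[
|p(i)\cap T|\ge\lfloor b_i(w)\rfloor+|T\setminus P| .
\]
For agent $j$, all items of $P$ have deadline at most $d_j(o)=b_j(w)$. Her bundle satisfies the assumptions of Lemma~\ref{lem:demand}(c), so
\[
|p(j)\cap T|\le|p(j)\cap P|+|T\setminus P|\le\lceil b_j(w)\rceil+|T\setminus P| .
\]
Subtracting the two inequalities proves (b).

\textbf{For part (c)}, suppose that $i$ holds $o$ and prefers an item $o'$ that she does not hold. Then $x_i(o)>0$ and $x_i(o')<1$. Lemma~\ref{lem:demand}(b) gives $d_i(o')<d_i(o)$, and hence $\pi_{o'}<\pi_o$.

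Now let $p'\ne p$ violate ordinal efficiency. List $p'(i)\setminus p(i)$ and $p(i)\setminus p'(i)$ in the order of $i$'s ranking. The lists have equal length, and each gained item is preferred to the lost item in the same position. So the total level of all assigned copies is strictly smaller in $p'$ than in $p$. This is impossible, because both totals equal $\sum_o c_o\pi_o$.
\end{proof}

As a first application, we recover the fairness of round robin.

\begin{proposition}\label{prop:rr}
For every ordering of the agents, there is an NEF1 allocation $p$ with $e_{ij}(p)=0$ whenever $i$ precedes $j$.
\end{proposition}
\begin{proof}
Place the $nk$ turns of round robin on consecutive unit intervals of $[0,nk]$. Let $b_i(w)$ be the length of the part of $[0,c\cdot w]$ that belongs to $i$. Condition (B1) is immediate. Condition (B2) holds because $O\setminus S$ has at most $n|O\setminus S|$ copies, and that many final turns include at most $|O\setminus S|$ turns of $i$.

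During round $h+1$ all budgets lie in $[h,h+1]$. If $i$ precedes $j$ and $b_j(w)>h$, then $b_i(w)=h+1$. Theorem~\ref{thm:main}(b) gives both claims.
\end{proof}

\begin{example}
Use these budgets in Example~\ref{ex:rr}, and give $o_1,\dots,o_5$ the levels $0,\dots,4$. The deadlines are as follows.
\begin{center}
\begin{tabular}{lccccc}
\hline
\textbf{Item:} & $o_1$ & $o_2$ & $o_3$ & $o_4$ & $o_5$\\
\hline
\textbf{Agent 1:} & 1 & 1 & 2 & 2 & 3\\
\textbf{Agent 2:} & 0 & 1 & 1 & 2 & 3\\
\hline
\end{tabular}
\end{center}
The demands are $\{o_1,o_3,o_5\}$ and $\{o_2,o_4,o_5\}$, which form an NEF1 allocation. Both agents leave $o_5$ for their last turn.
\end{example}

\subsection*{Arbitrary Utilities}
To protect a target allocation, we let each agent's budget follow her target bundle up to $r$ units. The rest of the supply raises the lowest budgets to a common value.

\begin{theorem}\label{thm:any}
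Let rankings be arbitrary, let $q$ be any allocation, and let $r\in\{1,\dots,k\}$. There is an NEF$r$ allocation $p$ such that
\begin{equation}\label{eq:keep}
|p(i)\cap T|\ge\min\bigl(r,|q(i)\cap T|\bigr)
\end{equation}
for every agent $i$ and every top set $T$ of $i$. In particular, $u_i(p(i))\ge\frac rk\,u_i(q(i))$ for all $i$ and all nonnegative consistent utilities. If rankings are strict, $p$ is also ordinally efficient.
\end{theorem}
\begin{proof}
Define $g_i(w)=\min(r,w(q(i)))$ and
\[
\lambda(w)=\min_{\emptyset\ne J\subseteq N}\frac{c\cdot w-\sum_{i\notin J}g_i(w)}{|J|},
\qquad b_i(w)=\max\bigl(g_i(w),\lambda(w)\bigr).
\]
Since $c\cdot w=\sum_i w(q(i))$, the numerator equals
\[
\sum_{i\in J}w(q(i))+\sum_{i\notin J}\bigl(w(q(i))-r\bigr)_+ .
\]
So $\lambda$ is continuous and nondecreasing, and $\lambda(w)\ge\min_j w(q(j))$. In particular $b_i(S)\ge\min_j|q(j)\cap S|\ge k-|O\setminus S|$, which is (B2). For (B1), note that
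\[
\sum_i b_i(w)=\max_{J\subseteq N}\Bigl(|J|\lambda(w)+\sum_{i\notin J}g_i(w)\Bigr).
\]
Every term of this maximum is at most $c\cdot w$, with equality for a set $J$ that attains $\lambda(w)$. Thus $b$ is a budget system. Let $p$ be any outcome of Budgeted Picking.

Fix $i,j$ and $w$. If $b_j(w)=\lambda(w)$, then $b_j(w)\le b_i(w)$, so $\lceil b_j(w)\rceil-\lfloor b_i(w)\rfloor\le1$. Otherwise $b_j(w)=g_j(w)\le r$, and this difference is at most $r$. By Theorem~\ref{thm:main}(b), $p$ is NEF$r$.

By Theorem~\ref{thm:main}(a), for each top set $T$ of $i$ there is a prefix $P$ with
\[
x_i(T)\ge\min\bigl(r,|q(i)\cap P|\bigr)+|T\setminus P|\ge\min\bigl(r,|q(i)\cap T|\bigr).
\]
The last expression is an integer, so \eqref{eq:keep} follows. It is at least $\frac rk|q(i)\cap T|$, and taking nonnegative combinations over top sets gives the bound on utilities. Efficiency is Theorem~\ref{thm:main}(c).
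\end{proof}

Theorem~\ref{thm:any} and Proposition~\ref{prop:limit} give the exact worst-case trade-off.

\begin{corollary}
Fix $1\le r\le k$. Over all instances with load $k$ and nonnegative utilities, the largest fraction of $\mathrm{OPT}$ that an EF$r$ allocation can always achieve is exactly $r/k$. The same holds for NEF$r$.
\end{corollary}

\begin{remark}
The target $q$ may maximize any welfare measure. If it is rank-maximal and rankings are strict, then \eqref{eq:keep} shows that an NEF1 allocation can give the maximum possible number of agents their first choice. The theorem also applies when the loads in $q$ are $k-1$ and $k$. Add a dummy item that everyone ranks last, give it to the agents with load $k-1$, and delete it at the end. The result again has loads $k-1$ and $k$.
\end{remark}

\subsection*{Ranks and Scoring Rules}
For rank shares and common scoring rules there is a guarantee that does not deteriorate with the load. Here the budgets come from an endowment that mixes the target with equal division.

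\begin{theorem}\label{thm:ranks}
Suppose rankings are strict and each item has $c$ copies. Put $z_\ell=\ell/m$ and $\beta_\ell=(\sigma^*_\ell-z_\ell)_+$. Let $q$ be any allocation, let $r\in\{1,\dots,k\}$, and put $\rho=(r-1)/k$. There is a lottery over ordinally efficient NEF$r$ allocations such that, for all $\ell$,
\[
\mathbb E[\sigma_\ell(p)]\ge\rho\,\sigma_\ell(q)+(1-\rho)\bigl(z_\ell+\beta_\ell^2/2\bigr).
\]
\end{theorem}
\begin{proof}
Put $\gamma=c/n=k/m$ and
\[
b_i(w)=\rho\,w(q(i))+(1-\rho)\gamma\,w(O).
\]
These functions satisfy (B1). They satisfy (B2) because they are linear with coefficients in $[0,1]$ and $b_i(O)=k$. Since $b_j(w)\le b_i(w)+r-1$, Theorem~\ref{thm:main} shows that all outcomes are NEF$r$ and ordinally efficient.

Fix $\ell$ and write $z=z_\ell$, $\beta=\beta_\ell$ and $T_i=T_{i,\ell}$. Let $P_i$ be the prefix given by Theorem~\ref{thm:main}(a), and put $h_i=|T_i\setminus P_i|$ and $v_i=\gamma|P_i|+h_i$. Then
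\[
x_i(T_i)\ge\rho\bigl(|q(i)\cap P_i|+h_i\bigr)+(1-\rho)v_i
\ge\rho|q(i)\cap T_i|+(1-\rho)v_i .
\]
It remains to show that $\sum_i v_i\ge nk(z+\beta^2/2)$. Since $|P_i|+h_i\ge\max(|P_i|,\ell)$,
\begin{equation}\label{eq:v}
v_i\ge k\max\bigl(|P_i|/m,\,z\bigr)+(1-\gamma)h_i .
\end{equation}
This settles the case $\beta=0$.

Otherwise let $q^*$ be an allocation with $\sigma_\ell(q^*)=z+\beta$. Every top-$\ell$ share is at most $\min(1,\ell/k)=\min(1,z/\gamma)$. Hence $\beta\le1-z$, and by considering $z\ge\gamma$ and $z<\gamma$ separately, also $\beta\le1-\gamma$. Using \eqref{eq:v} and $|q^*(i)\cap T_i|\le|q^*(i)\cap P_i|+h_i$, we obtain
\[
v_i-\beta|q^*(i)\cap T_i|\ge\sum_{o\in q^*(i)}\Bigl(\max\bigl(|P_i|/m,\,z\bigr)-\beta\,\mathbf 1[o\in P_i]\Bigr).
\]

Let $\theta_o\in\{1/m,\dots,1\}$ be the position of $o$ in the level order divided by $m$. Define the nonincreasing function $\varphi(\theta)=(\beta-(\theta-z)_+)_+$. The term for $o$ in the sum is at least $z-\varphi(\theta_o)$. This is clear if $o\notin P_i$, and otherwise it follows from $|P_i|/m\ge\theta_o$. Each item lies in $c$ bundles of $q^*$, and $nk=cm$. Summing over agents therefore gives
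\[
\frac1{nk}\sum_i v_i-\beta(z+\beta)\ge z-\frac1m\sum_{o}\varphi(\theta_o)
\ge z-\int_0^1\varphi(\theta)\,d\theta=z-\beta z-\frac{\beta^2}2 .
\]
Rearranging completes the proof.
\end{proof}

For $r=1$ the lottery depends only on the rankings, and Proposition~\ref{prop:ranklimit} shows that the bound is tight when $n$ and $k$ are unrestricted. To pass from ranks to scores, define
\[
\alpha(\mu)=\min_{0\le\beta\le1-\mu}\frac{\mu+\beta^2/2}{\mu+\beta}=
\begin{cases}
\sqrt{\mu^2+2\mu}-\mu & \text{if }0<\mu\le\sqrt2-1,\\
(1+\mu^2)/2 & \text{if }\sqrt2-1\le\mu\le1 .
\end{cases}
\]

\begin{corollary}\label{cor:scores}
Suppose each item has $c$ copies and the agents use a common scoring rule. Let $\mu=(s_1+\dots+s_m)/(ms_1)$, let $r\in\{1,\dots,k\}$, and put $\rho=(r-1)/k$.
\begin{enumerate}
\item[(a)] Some ordinally efficient NEF$r$ allocation has utilitarian welfare at least $\bigl(\rho+(1-\rho)\alpha(\mu)\bigr)\mathrm{OPT}$.
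\item[(b)] For Borda scores, $\alpha(\mu)$ can be replaced by $0.66$ in (a).
\item[(c)] For every $c$ and every rational $\mu\in(0,1]$, no fraction larger than $\alpha(\mu)$ can be guaranteed by NEF1 allocations over all instances and scoring rules with these parameters.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $\Delta_\ell=s_\ell-s_{\ell+1}\ge0$, with $s_{m+1}=0$. The welfare of $p$ is $nk\sum_\ell\Delta_\ell\sigma_\ell(p)$, and $\mathrm{OPT}\le nk\sum_\ell\Delta_\ell(z_\ell+\beta_\ell)$. For $a\in[0,1]$ let
\[
H_a(z)=\min_{0\le\beta\le1-z}\Bigl(z+\frac{\beta^2}2-a(z+\beta)\Bigr)
=(1-a)z-\frac{a^2}2+\frac{(a+z-1)_+^2}2 .
\]
This function is convex and nondecreasing in $z$. Apply Theorem~\ref{thm:ranks} with a target $q$ of maximum welfare. If $\sum_\ell\Delta_\ell H_a(z_\ell)\ge0$, then the expected welfare is at least $(\rho+(1-\rho)a)\mathrm{OPT}$, and some outcome is at least as good.

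\textbf{For part (a)}, the weights $\Delta_\ell/s_1$ sum to $1$, and the mean of $z_\ell$ under them is $\mu$. By convexity, $\sum_\ell\Delta_\ell H_a(z_\ell)\ge s_1H_a(\mu)$, which is $0$ for $a=\alpha(\mu)$.

\textbf{For part (b)}, all $\Delta_\ell$ equal $1$, and
\[
\frac1m\sum_{\ell=1}^m H_a(z_\ell)\ge\int_0^1H_a(z)\,dz=\frac{1-a}2-\frac{a^2}2+\frac{a^3}6 .
\]
The right side is positive for $a=0.66$.

\textbf{For part (c)}, apply Proposition~\ref{prop:ranklimit} with $z=\mu$ and with a rational $\beta$ close to the minimizer in the definition of $\alpha(\mu)$. Give score $1$ to the first $\mu m$ ranks and score $0$ to the others.
\end{proof}

\section{Conclusions}
We have shown that, with equal loads and nonnegative utilities, each additional item of permitted envy raises the optimal worst-case welfare guarantee by exactly $1/k$. For strict rankings and a uniform number of copies, we have also found the optimal worst-case guarantee of NEF1 at every rank. The two results use the same rule and differ only in the choice of budgets.

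Several questions remain open. Our proof does not show how to find the levels in polynomial time. We do not claim that $0.66$ is optimal for Borda scores, or that the bounds in Theorem~\ref{thm:ranks} and Corollary~\ref{cor:scores} are optimal for $r>1$. Finally, Pareto optimality among integral allocations is covered neither by our guarantees nor by Proposition~\ref{prop:fpo}. It would be interesting to know how much welfare it permits together with EF1.

\end{document}
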